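# A Short Proof of the Permutation Complexity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Magdon-Ismail (2010) bounded the out-sample error of a classifier by its in-sample error plus the permutation complexity of the hypothesis set. We prove this bound, with smaller constants, by one symmetrization and one application of McDiarmid's inequality. The idea is to give the ghost sample the same labels as the data. The permuted labels can then be used directly as the symmetrizing signs.

## 1 Introduction

Let $D=\{(\mathbf x_i,y_i)\}_{i=1}^n$ be an *iid* sample from an arbitrary distribution $p(\mathbf x,y)$ on $\mathbb R^d\times\{\pm1\}$. Let $\mathcal H$ be a set of classifiers $h:\mathbb R^d\to\{\pm1\}$ that is closed under negation.[1] The in-sample and out-sample errors of $h$ are
$$e_{\rm in}(h)=\frac1{2n}\sum_{i=1}^n\bigl(1-y_ih(\mathbf x_i)\bigr),\qquad e_{\rm out}(h)=\mathbb P[h(\mathbf x)\ne y].$$
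For a permutation $\boldsymbol\pi$ of $\{1,\dots,n\}$, let $C_{\boldsymbol\pi}(D)$ be the best correlation that $\mathcal H$ achieves with the permuted labels. The *permutation complexity* is its average over a uniformly random $\boldsymbol\pi$:
$$C_{\boldsymbol\pi}(D)=\max_{h\in\mathcal H}\frac1n\sum_{i=1}^n y_{\pi_i}h(\mathbf x_i),\qquad \mathcal P_{\mathcal H}(n,D)=\mathbb E_{\boldsymbol\pi}\,C_{\boldsymbol\pi}(D).$$
Throughout, $0<\delta<1$.

**Theorem 1** *With probability at least $1-\delta$ over $D$, all $h\in\mathcal H$ satisfy*
$$e_{\rm out}(h)\le e_{\rm in}(h)+\mathcal P_{\mathcal H}(n,D)+\frac1{2\sqrt n}+5\sqrt{\frac1{2n}\ln\frac1\delta}.$$

Since $\ln2>\frac12$, the last two terms add up to at most $6\sqrt{\frac1{2n}\ln\frac2\delta}$. Theorem 1 therefore implies the main theorem of Magdon-Ismail (2010, Theorem 1), which has the same hypotheses and has $13\sqrt{\frac1{2n}\ln\frac6\delta}$ in their place.

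The obstacle to a proof is that the usual symmetrization needs signs that are independent of the data, and the permuted labels are not. We remove it by resampling only the inputs, each within its own class. Exchanging an input with its ghost then leaves all labels unchanged, so the signs may depend on the labels in any way. The only cost is that the ghost sample has the empirical class proportions instead of the true ones, which gives the term $1/(2\sqrt n)$.

The same paper also shows that one random permutation is enough to estimate $\mathcal P_{\mathcal H}$. We include a direct proof of this companion result, which is not needed for Theorem 1.

**Theorem 2** *Fix any data set $D$. With probability at least $1-\delta$ over a uniformly random $\boldsymbol\pi$,*
$$\mathcal P_{\mathcal H}(n,D)\le C_{\boldsymbol\pi}(D)+4\sqrt{\frac1{2n}\ln\frac1\delta}.$$

The original statement has $6+\sqrt{2/\ln2}$ in place of $4$, and $3/\delta$ in place of $1/\delta$.

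**Open Questions.** We do not know whether the term $1/(2\sqrt n)$ can be dropped from Theorem 1, or how far the constant $5$ can be lowered.

### 1.1 Related Work

The tools we use are standard. Our contribution is the choice of ghost sample for this problem, after which the permutations need no analysis.

(i) *Symmetrization.* Ghost samples and sign changes go back to Vapnik and Chervonenkis (1971) and Giné and Zinn (1984). Together with McDiarmid's inequality, they give the Rademacher and maximum discrepancy bounds (Koltchinskii, 2001; Bartlett and Mendelson, 2002; Bartlett *et al.*, 2002). We follow that scheme. In particular, as in Bartlett *et al.* (2002), we apply concentration once, to the difference between the generalization gap and the penalty.

(ii) *Conditioning on the labels.* Fixing the label sequence and symmetrizing within classes is a known device in bipartite ranking. Agarwal *et al.* (2005) use it to prove uniform convergence of the area under the ROC curve. We have not seen it applied to the permutation complexity.

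(iii) *Permutation methods.* Golland *et al.* (2005) control permutation tests for classification by a Rademacher average. Tolstikhin *et al.* (2015) prove a short symmetrization inequality for their permutational Rademacher complexity. That is a different quantity, defined for transductive learning by splitting the sample into parts of prescribed sizes. Concentration for random permutations is well understood, and Theorem 2 also follows from El-Yaniv and Pechyony (2009, Lemma 3), who likewise reduce to independent variables. We claim no novelty for it.

The closest work, and the only earlier proof of the bound that we know, is Magdon-Ismail (2010). That argument has four stages:

1. Symmetrize with an independent ghost sample.
2. Draw a second ghost sample, and encode the permutations of its labels as a multiset of $n!$ sign vectors.
3. Sort the samples by label, and match this multiset with the corresponding multisets for the data and the first ghost sample.
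4. Apply separate concentration estimates to the two matching errors, the generalization gap and the complexity, and take a union bound.

The proof below has no second ghost sample, encoding, matching or union bound. Fluctuations of the class counts, which govern the matching errors there, enter here only through the variance of a binomial. The elementary count in Lemma 2 is common to both proofs.

## 2 The Uniform Bound

Write $G(D)=\sup_{h\in\mathcal H}\{e_{\rm out}(h)-e_{\rm in}(h)\}$. We show that $G-\mathcal P_{\mathcal H}$ is stable under a change of one example and has a small mean. The one result we quote is the bounded differences inequality.

**Lemma 1 (McDiarmid (1989))** *Let $Z_1,\dots,Z_n$ be independent, and suppose that changing any one argument of $f$ changes its value by at most $c/n$. Then, with probability at least $1-\delta$,*
$$f(Z_1,\dots,Z_n)\le\mathbb Ef+c\sqrt{\frac1{2n}\ln\frac1\delta}.$$

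### 2.1 Stability of the Permutation Complexity

**Lemma 2** *Replacing one example of $D$ changes $G(D)-\mathcal P_{\mathcal H}(n,D)$ by at most $5/n$.*

**Proof:** Each $e_{\rm in}(h)$ changes by at most $1/n$, and hence so does $G$. Example $j$ enters $\sum_iy_{\pi_i}h(\mathbf x_i)$ only through the terms with $i=j$ or $\pi_i=j$, and each term changes by at most $2$. So every $C_{\boldsymbol\pi}$ changes by at most $4/n$, as does their average $\mathcal P_{\mathcal H}$. ∎

### 2.2 Bounding the Out-Sample Error

#### 2.2.1 A Ghost Sample with the Same Labels

Generate the labels $\mathbf y=(y_1,\dots,y_n)$ first. Given $\mathbf y$, draw two inputs $\mathbf x_i,\mathbf x_i'$ from $p(\mathbf x\mid y_i)$ for each $i$, with all $2n$ draws independent. Then each of
$$D=\{(\mathbf x_i,y_i)\}_{i=1}^n,\qquad D'=\{(\mathbf x_i',y_i)\}_{i=1}^n$$
is an *iid* sample from $p(\mathbf x,y)$. This construction lets us treat one permutation at a time.

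**Theorem 3** *For every fixed permutation $\boldsymbol\pi$,*
$$\mathbb E\,G(D)\le\mathbb E\,C_{\boldsymbol\pi}(D)+\frac1{2\sqrt n}.$$

**Proof of Theorem 1:** Averaging Theorem 3 over $\boldsymbol\pi$ shows that $f(D)=G(D)-\mathcal P_{\mathcal H}(n,D)$ has mean at most $1/(2\sqrt n)$. By Lemma 2, we may apply Lemma 1 to $f$ with $c=5$. ∎

#### 2.2.2 Proof of Theorem 3

Let $q=\mathbb P[y=+1]$, and let $\hat q$ be the fraction of positive labels in $D$. Let $e_\pm(h)=\mathbb P[h(\mathbf x)\ne y\mid y=\pm1]$, taken to be $0$ for a class of probability zero. If $e'_{\rm in}(h)$ denotes the error of $h$ on $D'$, then
$$e_{\rm out}(h)=q\,e_+(h)+(1-q)\,e_-(h),\qquad \mathbb E[e'_{\rm in}(h)\mid D]=\hat q\,e_+(h)+(1-\hat q)\,e_-(h).$$
Since $e_\pm(h)\in[0,1]$, these two quantities differ by at most $|q-\hat q|$ for every $h$. Also, $\mathbb E|q-\hat q|\le\sqrt{q(1-q)/n}\le1/(2\sqrt n)$. Therefore
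$$
\begin{aligned}
\mathbb E\,G(D)-\frac1{2\sqrt n}
&\le\mathbb E\sup_{h\in\mathcal H}\mathbb E\bigl[e'_{\rm in}(h)-e_{\rm in}(h)\,\big|\,D\bigr]\\
&\overset{(a)}\le\mathbb E\max_{h\in\mathcal H}\frac1{2n}\sum_{i=1}^ny_i\bigl(h(\mathbf x_i)-h(\mathbf x_i')\bigr)\\
&\overset{(b)}=\mathbb E\max_{h\in\mathcal H}\frac1{2n}\sum_{i=1}^ny_{\pi_i}\bigl(h(\mathbf x_i)-h(\mathbf x_i')\bigr)\\
&\overset{(c)}\le\tfrac12\,\mathbb E\,C_{\boldsymbol\pi}(D)+\tfrac12\,\mathbb E\,C_{\boldsymbol\pi}(D')\;=\;\mathbb E\,C_{\boldsymbol\pi}(D).
\end{aligned}
$$
Step (a) moves the supremum inside the conditional expectation.

For (b), condition on $\mathbf y$ and exchange $\mathbf x_i$ with $\mathbf x_i'$ at every $i$ for which $y_{\pi_i}=-y_i$. This turns one sum into the other, for all $h$ at once. Given $\mathbf y$, the set of exchanged indices is fixed, the inputs are independent, and $\mathbf x_i,\mathbf x_i'$ have the same law. The exchange therefore preserves the joint law of the inputs.

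Step (c) maximizes the $D$ part and the $D'$ part separately, replacing $h$ by $-h$ in the second. The final equality holds because $D$ and $D'$ have the same law. ∎

This completes the proof of Theorem 1.

**Commentary.** (i) The proof never uses the uniformity of $\boldsymbol\pi$. Theorem 1 remains true if $\mathcal P_{\mathcal H}$ is replaced by $C_{\boldsymbol\pi}$ for any one permutation chosen independently of the data, or by an average of such terms.

(ii) Applying Lemma 1 to $G$ alone, with $c=1$, gives $G(D)\le\mathbb E_D\mathcal P_{\mathcal H}(n,D)+\frac1{2\sqrt n}+\sqrt{\frac1{2n}\ln\frac1\delta}$ with probability at least $1-\delta$. This strengthens the bound in terms of the expected complexity in Magdon-Ismail (2010, Theorem 3).

(iii) The proof of Theorem 3 works for any map $\boldsymbol\pi:\{1,\dots,n\}\to\{1,\dots,n\}$. The average of $C_{\boldsymbol\pi}$ over all $n^n$ maps is the bootstrap complexity. Replacing example $j$ changes $C_{\boldsymbol\pi}$ by at most $2(1+|\boldsymbol\pi^{-1}(j)|)/n$, which averages to $4/n$. So Theorem 1 holds for the bootstrap complexity with the same constants.

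### 2.3 Estimating $\mathcal P_{\mathcal H}(n,D)$ from One Permutation

To prove Theorem 2, fix $D$ and let $k$ be its number of positive labels. Draw independent uniform $u_1,\dots,u_n\in[0,1]$. Set $s_i=+1$ if $u_i$ is among the $k$ smallest, with ties broken by index, and $s_i=-1$ otherwise. By symmetry, $(s_i)$ has the same law as $(y_{\pi_i})$. Hence
$$F(u_1,\dots,u_n)=\max_{h\in\mathcal H}\frac1n\sum_{i=1}^ns_ih(\mathbf x_i)$$
has the law of $C_{\boldsymbol\pi}(D)$, and its mean is $\mathcal P_{\mathcal H}(n,D)$.

Changing one $u_j$ preserves the order of the others, so at most one index enters the set of the $k$ smallest and at most one leaves it. Thus at most two signs change, and $F$ changes by at most $4/n$. Lemma 1, applied to $-F$ with $c=4$, gives Theorem 2. ∎

## Footnotes

[1] Magdon-Ismail (2010) makes the same assumption, and for general $\mathcal H$ defines the complexity with an absolute value inside the maximum. That version follows by applying our results to $\mathcal H\cup(-\mathcal H)$. Applying Theorem 1 to both $h$ and $-h$ also bounds $|e_{\rm out}(h)-e_{\rm in}(h)|$ on the same event. As usual, suprema over $\mathcal H$ are assumed measurable.

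## References

Agarwal, S., Graepel, T., Herbrich, R., Har-Peled, S., and Roth, D. (2005). Generalization bounds for the area under the ROC curve. *Journal of Machine Learning Research*, **6**, 393–425.

Bartlett, P. L. and Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, **3**, 463–482.

Bartlett, P. L., Boucheron, S., and Lugosi, G. (2002). Model selection and error estimation. *Machine Learning*, **48**, 85–113.

El-Yaniv, R. and Pechyony, D. (2009). Transductive Rademacher complexity and its applications. *Journal of Artificial Intelligence Research*, **35**, 193–234. arXiv:1401.3441.

Giné, E. and Zinn, J. (1984). Some limit theorems for empirical processes. *Annals of Probability*, **12**, 929–989.

Golland, P., Liang, F., Mukherjee, S., and Panchenko, D. (2005). Permutation tests for classification. In *Learning Theory (COLT)*, pages 501–515.

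Koltchinskii, V. (2001). Rademacher penalties and structural risk minimization. *IEEE Transactions on Information Theory*, **47**(5), 1902–1914.

Magdon-Ismail, M. (2010). Permutation complexity bound on out-sample error. In *Advances in Neural Information Processing Systems 23*, pages 1531–1539.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press.

Tolstikhin, I., Zhivotovskiy, N., and Blanchard, G. (2015). Permutational Rademacher complexity: A new complexity measure for transductive learning. In *Algorithmic Learning Theory (ALT)*. arXiv:1505.02910.

Vapnik, V. N. and Chervonenkis, A. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, **16**, 264–280.
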